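# A Sharp Factor of Two for Multimarginal Alignment Between Gaussian Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The inner product Gromov–Wasserstein (IGW) distance compares two distributions through their inner products, and its multimarginal version aligns several distributions at once. For centered Gaussians, Dandapanthula, Podkopaev, Kasiviswanathan, Ramdas and Goldfeld showed that one Gaussian coupling is optimal for every pair, so the multimarginal cost equals the sum of the pairwise costs. We determine how much of this remains true for arbitrary means. First, the identity fails by the largest factor possible for any measures. We construct three translates of one Gaussian on $\mathbb R^d$, all arbitrarily close to the standard Gaussian, whose multimarginal cost is $2-O(\sqrt{\log d/d})$ times the pairwise sum. Growing dimension is necessary, because for three Gaussians the ratio is at most $2-\Omega(d^{-2})$. Second, the structure of the solution survives. For arbitrary Gaussian marginals on a separable Hilbert space, every optimal multimarginal coupling is Gaussian and is determined by one of its coordinates. Consequently, every IGW barycenter of finitely many Gaussians on $\mathbb R^d$ is Gaussian and spans at most $d+1$ dimensions, and this bound is attained.

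## 1 Introduction

To average datasets that have no common coordinates, one must align all of them at the same time. In the Gromov–Wasserstein (GW) framework this is a multimarginal problem, and its solutions yield barycenters [2]. The simplest approach aligns the datasets in pairs and then glues the pairwise couplings together. The joint cost is always at least the sum of the optimal pairwise costs, and gluing along a well-chosen reference measure shows that it is at most twice that sum.

Centered Gaussian measures lie at the favorable end of this range. Dandapanthula et al. [4, Theorem 4.1] proved that, for the inner product cost, matching covariance eigenvectors in order is optimal for all pairs simultaneously. Gluing then loses nothing, and the resulting coupling is Gaussian with the smallest possible rank. The same paper allows arbitrary means in the two-marginal IGW problem and in multimarginal optimal transport (OT). Its results on multimarginal IGW and IGW barycenters, however, require the means to vanish.

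The restriction matters because IGW is not translation invariant: the means and the covariances may favor different alignments. This paper asks how much that conflict can cost, and whether it can force optimal couplings to be randomized or non-Gaussian.

### 1.1 Contributions

Our main result is a sharp lower bound. Let $\kappa_d$ be the supremum of the ratio between the multimarginal cost and the pairwise sum, over triples of Gaussians on $\mathbb R^d$. Theorem 3.1 shows that
$$
2-O\Big(\sqrt{\tfrac{\log d}{d}}\Big)\;\le\;\kappa_d\;\le\;2-\frac1{5(d+6)^2}.
$$
Thus, without centering, Gaussianity gives no dimension-free improvement on the bound that holds for all measures. This is true even with three marginals, a common covariance arbitrarily close to the identity, and arbitrarily small means. The example is explicit, and its analysis rests on an exact inequality for three symmetric matrices (Lemma 3.5).

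We then show that the qualitative part of the centered solution needs no centering. Every optimal multimarginal IGW coupling of Gaussians is jointly Gaussian and deterministic, and its rank is the largest marginal rank (Theorem 4.1). The covariances may be singular or of infinite rank. It follows that all barycenters are Gaussian. For inputs on $\mathbb R^d$, one additional ambient dimension always suffices to hold a barycenter, and it is sometimes needed (Corollary 4.2).

### 1.2 Related Work

**IGW Between Two Gaussians.** Salmona et al. [11] solved the centered problem. Dandapanthula et al. [4, Theorem 3.1] reduced the general problem on $\mathbb R^d$ to maximizing a quadratic trace form plus a rank-one linear term over orthogonal matrices. Chen and Xia [3] recently proved that this matrix problem is NP-hard, so an efficiently computable exact formula for general means should not be expected. Our arguments do not require one.

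**Barycenters and Multimarginal Alignment.** Beier et al. [2] related multimarginal GW couplings to barycenters. For centered Gaussian inputs, Gaussian IGW barycenters were found by Le et al. [7], Beier and Beinert [1], and Dandapanthula et al. [4]. A multimarginal cost that is invariant under rigid motions also has an explicit Gaussian solution [6]; there, translations remove the means. All of these results align eigenbases. To our knowledge, neither the worst-case ratio nor the rank of the optimizers was known for multimarginal IGW with nonzero means.

**Multimarginal OT.** For the quadratic cost, Gangbo and Święch [5] proved that the optimal coupling of absolutely continuous measures is unique and deterministic. This gives the rank statement for Gaussians in [4, Theorem 4.2]. That route does not apply to IGW, whose cost is quadratic in the coupling. The reference-measure argument for the factor two is standard; see von Lindheim [9]. Using a circle to obstruct gluing is also familiar from discrete transport [8, 9]. Our contribution is to find such a circle among translates of a Gaussian and to prove that no coupling can shortcut it.

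### 1.3 Notation

Hilbert spaces are real and separable, and $\mathcal P_2(\mathcal H)$ is the set of probability measures on $\mathcal H$ with finite second moment. For operators and matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt (Frobenius) norm and inner product. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write $[A,B]=AB-BA$ and $(x\otimes y)z=\langle y,z\rangle x$. The orthogonal group is $\mathrm O(d)$, and $\mathrm i$ is the imaginary unit.

## 2 Background

**Multimarginal IGW and barycenters.** Let $\pi$ be a coupling of $\mu_1,\dots,\mu_p\in\mathcal P_2(\mathcal H)$. Take independent tuples $(X_i)$ and $(X_i')$ with law $\pi$, and set
$$
\operatorname{dis}_{ij}(\pi)=\mathbb E\big[(\langle X_i,X_i'\rangle-\langle X_j,X_j'\rangle)^2\big].
$$
The minimum of this quantity over couplings is $\mathrm{IGW}(\mu_i,\mu_j)^2$. For positive weights $\rho_i$ with sum one, define
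$$
\mathrm{MM}_\rho=\min_\pi\sum_{i<j}\rho_i\rho_j\operatorname{dis}_{ij}(\pi),
\qquad
\mathrm{PW}_\rho=\sum_{i<j}\rho_i\rho_j\,\mathrm{IGW}(\mu_i,\mu_j)^2 .
$$
The minima exist because the set of couplings is weakly compact and the costs are lower semicontinuous. We write $\mathrm{MM}$ and $\mathrm{PW}$ when the factors $\rho_i\rho_j$ are omitted, as in [4]. Up to scale, this is the case of equal weights.

A *barycenter* is a minimizer of $\sum_i\rho_i\,\mathrm{IGW}(\mu_i,\nu)^2$ over $\nu\in\mathcal P_2(\ell^2)$, with each inner product taken in its own space. Its dimension is therefore unrestricted.

**The universal bound.** For real numbers $t,t_1,\dots,t_p$,
$$
\sum_i\rho_i(t_i-t)^2=\sum_{i<j}\rho_i\rho_j(t_i-t_j)^2+\Big(t-\sum_i\rho_it_i\Big)^2. \tag{1}
$$
Fix $k$ and glue optimal couplings of the pairs $(\mu_i,\mu_k)$ along $\mu_k$. Applying (1) with $t_i=\langle X_i,X_i'\rangle$ and $t=t_k$ gives $\mathrm{MM}_\rho\le\sum_i\rho_i\,\mathrm{IGW}(\mu_i,\mu_k)^2$. Averaging over $k$ with weights $\rho_k$ gives the second inequality in
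$$
\mathrm{PW}_\rho\le \mathrm{MM}_\rho\le 2\,\mathrm{PW}_\rho . \tag{2}
$$
The first is immediate from the definitions.

**The Gaussian case.** Let $\mu_i=\mathcal N(m_i,\Sigma_i)$, and let $\mathcal H_i$ be the closure of the range of $\Sigma_i$. A *realization* is a tuple of linear isometries $V_i:\mathcal H_i\to\mathcal K$ into a common Hilbert space. Given a realization, put
$$
G_i=V_i\Sigma_iV_i^*,\qquad g_i=V_i\Sigma_i^{1/2}m_i .
$$
The following lemma restates the moment expansion of [4] for several marginals.

**Lemma 2.1 (Couplings and realizations).** *Every coupling $\pi$ defines a realization in $L^2(\pi)$ by $V_i\Sigma_i^{1/2}h=\langle h,X_i-m_i\rangle$, and*
$$
\operatorname{dis}_{ij}(\pi)=\|G_i-G_j\|^2+2\|g_i-g_j\|^2+\big(\|m_i\|^2-\|m_j\|^2\big)^2. \tag{3}
$$
*Conversely, for every realization there is a Gaussian coupling that satisfies (3) for all $i,j$.*

The proofs of this lemma and of the results below are in Appendix A.

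## 3 The Multimarginal Cost Between Uncentered Gaussians

### 3.1 The Worst-Case Ratio

Let $\kappa_d$ be the supremum of $\mathrm{MM}/\mathrm{PW}$ over triples of Gaussian measures on $\mathbb R^d$ with $\mathrm{PW}>0$.

**Theorem 3.1 (Sharp factor of two).** *There is an absolute constant $C$ such that, for every $d\ge2$,*
$$
2-C\sqrt{\frac{\log d}{d}}\;\le\;\kappa_d\;\le\;2-\frac{1}{5(d+6)^2}.
$$
*The lower bound still holds if the three measures must have the same covariance and their parameters must lie in a prescribed neighborhood of $(m,\Sigma)=(0,I)$. In particular, the constant $2$ in (2) is optimal for Gaussian measures.*

The dimension needed to reach the ratio $2-\varepsilon$ is therefore bounded above and below by powers of $1/\varepsilon$. The lower bound on $\kappa_d$ comes from the construction in Section 3.2. For the upper bound, we compose the three optimal pairwise alignments around the triangle. A ratio close to $2$ forces the resulting orthogonal matrix to have many distinct eigenvalues.

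**Remark 3.2 (No formula in the pairwise distances).** Centered Gaussians on $\mathbb R^2$, modulo zero IGW distance, form the Euclidean cone $\{\lambda_1\ge\lambda_2\ge0\}$ [4, 11]. This cone contains a copy of every triangle. Hence every Gaussian triple has the same pairwise distances as some centered triple, for which $\mathrm{MM}=\mathrm{PW}$. By Theorem 3.1, two Gaussian triples with identical pairwise distances can have multimarginal costs whose ratio is arbitrarily close to $2$.

**Example 3.3 (The line and the plane).** We have $\kappa_1=1$, because signs $V_i=\pm1$ that make every $g_i\ge0$ are optimal for all pairs.

On the plane, take $\Sigma=\operatorname{diag}(2,1)$ and the means $m_0=0$, $m_1=e_1$, $m_2=e_2$. A coupling that is optimal for the pairs $(0,1)$ and $(0,2)$ has $G_1=G_0=G_2$. Then $g_1$ and $g_2$ are nonzero orthogonal vectors in the range of $G_0$. Rotating $V_2$ in that plane changes $\|g_1-g_2\|^2$ to first order and $\|G_1-G_2\|^2$ only to second order. The pair $(1,2)$ is therefore not optimally coupled, and $\kappa_2>1$.

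### 3.2 Three Translates of a Gaussian

Fix integers $L,N\ge1$, put $n=3(2^L-1)$, and let $d\ge3nN+1$. Index the standard basis $(e_x)$ of $\mathbb R^d$ by the grid $\{0,\frac1N,\dots,\frac{d-1}N\}$. Define
$$
\Lambda e_x=xe_x,\qquad u_j=\sum_{a=0}^{n-1}e_{3a+j}\quad(j=0,1,2,3).
$$

**Proposition 3.4 (The extremal triples).** *For $\varepsilon>0$, let $\Sigma=I+\varepsilon\Lambda$ and $\mu_j=\mathcal N(\sqrt\varepsilon\,\Sigma^{-1/2}u_j,\Sigma)$ for $j=0,1,2$. Then*
$$
\limsup_{\varepsilon\to0}\frac{\mathrm{PW}}{\varepsilon^2}\le3n+\frac{3n}N+162L,
\qquad
\liminf_{\varepsilon\to0}\frac{\mathrm{MM}}{\varepsilon^2}\ge6n .
$$

Each $u_j$ is a comb with $n$ teeth, spaced three units apart in the spectrum of $\Lambda$. As $\varepsilon\to0$, an optimal alignment must carry one comb onto the other. Moving every tooth one unit to the right costs about $n$. This takes $u_0$ to $u_1$ and $u_1$ to $u_2$. It also takes $u_2$ to $u_3$, which differs from $u_0$ only in its end teeth, and that difference can be repaired at cost $O(\log n)$.

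The three measures thus behave like equally spaced points on a circle. A joint alignment that cuts the circle open pays about $n+n+4n$. The main step is to show that no other joint alignment does better.

**Lemma 3.5 (A three-matrix inequality).** *Let $H_0,H_1,H_2$ be real symmetric $d\times d$ matrices, and let $u\in\mathbb R^d$. Suppose that for each $j$ there are orthonormal vectors $w_{j,0},\dots,w_{j,n-1}$ with*
$$
u=\sum_{a=0}^{n-1}w_{j,a},\qquad H_jw_{j,a}=(3a+j)\,w_{j,a}.
$$
*Then*
$$
\|H_0-H_1\|^2+\|H_1-H_2\|^2+\|H_2-H_0\|^2\ge6n .
$$

The lemma holds for every $n\ge1$ and assumes nothing about the remaining eigenvalues. Equality holds when $d=n$ and $H_j=H_0+jI$.

If the three systems of eigenvectors span the same subspace, the inequality follows from a telescoping trace identity. Otherwise that identity has an error, and we use Wirtinger's inequality to show that separating the subspaces costs at least as much as the error can save.

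## 4 Optimal Couplings and Barycenters

Theorem 3.1 shows that the pairwise problems cannot be used to solve the joint one. The joint optimizers nevertheless keep the form of the centered solution.

**Theorem 4.1 (Structure of optimal couplings).** *Let $\mu_i=\mathcal N(m_i,\Sigma_i)$, $1\le i\le p$, be arbitrary Gaussian measures on a separable Hilbert space. Let $\pi$ attain $\mathrm{MM}_\rho$, and let $(X_1,\dots,X_p)\sim\pi$. Then $\pi$ is Gaussian, and there is an index $i$ such that every $X_j$ is almost surely a function of $X_i$. The covariance of $\pi$ has rank $r=\max_j\operatorname{rank}\Sigma_j$. If $r<\infty$, these functions are affine.*

We prove that in an optimal realization, the range of one isometry contains all the others. If this fails, each marginal leaves some direction unused. Reflections involving those directions give operator inequalities whose sum is $B^2-\lambda B+b\otimes b\succeq0$, where $B=\sum_i\rho_iG_i$, $b=\sum_i\rho_ig_i$ and $\lambda>0$. The means contribute only a rank-one term, so $B$ has at most one eigenvalue below $\lambda$. This settles the case of infinite rank. In finite rank, an exchange applied to several marginals at once finishes the proof.

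The use of an unused direction is inspired by the Burer–Monteiro argument in [4, Theorem 4.5]. Testing against reflections parallels the classical global optimality condition for trust-region problems [10].

**Corollary 4.2 (Barycenters).** *In the setting of Theorem 4.1, barycenters exist and the optimal barycenter cost is $\mathrm{MM}_\rho$. Every barycenter is Gaussian with covariance of rank $r$. If $r<\infty$, its support spans a linear space of dimension at most $r+1$. For the inputs $\mathcal N(0,I_d)$ and $\mathcal N(m,I_d)$ with $m\ne0$, that dimension is $d+1$ for every barycenter.*

**Remark 4.3 (Uniqueness fails).** Chen and Xia [3, Lemma 4.1] show that, for $D=\operatorname{diag}(0,1,2)$, the function $\operatorname{tr}(DQDQ^\top)+4Q_{11}$ on $\mathrm O(3)$ has a minimizer with $Q_{11}=-1$ and another with $Q_{11}=-\frac12$. By (3) and Theorem 4.1, both give optimal couplings of $\mathcal N(e_1,I+D)$ and $\mathcal N(-e_1,4I-D)$.

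With equal weights, the barycenters $\mathcal N(m,\Sigma)$ built from these couplings in Section A.6 satisfy $\langle m,\Sigma m\rangle=\|b\|^2=(5-4Q_{11})/4$. The two values differ, so by (3) these barycenters are at positive IGW distance.

## 5 Conclusion

The centered multimarginal theorem of [4] gives both a form for the optimal coupling and a value for its cost. The form extends to arbitrary means: optimal couplings are Gaussian, deterministic and of minimal rank. The value does not extend, and three translates of one Gaussian approach the largest gap allowed for any measures.

We have not determined the exact order of $2-\kappa_d$, which lies between constant multiples of $d^{-2}$ and $\sqrt{\log d/d}$. We also leave open whether every finite Gaussian family has a coupling that is within an absolute constant of optimal for each pair separately.

## References

[1] F. Beier and R. Beinert. Tangential fixpoint iterations for Gromov–Wasserstein barycenters. arXiv:2403.08612.

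[2] F. Beier, R. Beinert and G. Steidl. Multi-marginal Gromov–Wasserstein transport and barycenters. arXiv:2205.06725.

[3] Y. Chen and Y. Xia. A rank-one linear term makes orthogonal trace minimization NP-hard. arXiv:2612.06647.

[4] S. Dandapanthula, A. Podkopaev, S. P. Kasiviswanathan, A. Ramdas and Z. Goldfeld. Optimal transportation and alignment between Gaussian measures. arXiv:2512.03579, version of October 6, 2026.

[5] W. Gangbo and A. Święch. Optimal maps for the multidimensional Monge–Kantorovich problem. *Comm. Pure Appl. Math.* 51 (1998), 23–45.

[6] Invariant multi-marginal optimal transport. Preprint, arXiv:2612.16592.

[7] K. Le, D. Le, H. Nguyen, D. Do, T. Pham and N. Ho. Entropic Gromov–Wasserstein between Gaussian distributions. arXiv:2108.10961.

[8] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

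[9] J. von Lindheim. Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters. arXiv:2202.00954.

[10] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.* 4 (1983), 553–572.

[11] A. Salmona, J. Delon and A. Desolneux. Gromov–Wasserstein distances between Gaussian distributions. arXiv:2104.07970.

## A Proofs of Main Results

The proof of Proposition 3.4 uses Theorem 4.1, whose proof depends only on Lemma 2.1.

### A.1 Proof of Lemma 2.1

The variable $\langle h,X_i-m_i\rangle$ has variance $\|\Sigma_i^{1/2}h\|^2$, so $V_i$ extends to an isometry on $\mathcal H_i$. The cross-covariance of $X_i$ and $X_j$ is $K_{ij}=\Sigma_i^{1/2}V_i^*V_j\Sigma_j^{1/2}$. By independence of the two copies, for all $i,j$ (including $i=j$),
$$
\mathbb E\big[\langle X_i,X_i'\rangle\langle X_j,X_j'\rangle\big]
=\|K_{ij}+m_i\otimes m_j\|^2
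=\langle G_i,G_j\rangle+2\langle g_i,g_j\rangle+\|m_i\|^2\|m_j\|^2 .
$$
Expanding the square in $\operatorname{dis}_{ij}$ gives (3).

Conversely, let $(V_i)$ be a realization and let $W$ be an isonormal Gaussian process on $\mathcal K$. Choose an orthonormal basis $(v_{ik})_k$ of $\mathcal H_i$ with $\Sigma_iv_{ik}=\lambda_{ik}v_{ik}$. The series
$$
X_i=m_i+\sum_k\sqrt{\lambda_{ik}}\,W(V_iv_{ik})\,v_{ik}
$$
converge in mean square. They define a Gaussian coupling with cross-covariances $K_{ij}$, so the same calculation applies. ∎

### A.2 Proof of Lemma 3.5

For $j\in\{0,1,2\}$, let $W_j$ be the $d\times n$ matrix with columns $w_{j,a}$, and let $D_j=\operatorname{diag}(3a+j)_{0\le a<n}$. Matrix subscripts are read modulo $3$. Put
$$
P_j=W_jW_j^\top,\qquad P_j^\perp=I-P_j,\qquad C_j=W_j^\top W_{j+1},\qquad E_j=H_{j+1}-H_j .
$$
Then $H_jW_j=W_jD_j$, the projection $P_j$ commutes with $H_j$, and $P_j^\perp u=0$. Define
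$$
\ell_j=n-\|C_j\|^2=\|P_j^\perp W_{j+1}\|^2=\|P_{j+1}^\perp W_j\|^2
$$
and
$$
M_j=W_j^\top E_jW_{j+1}=C_jD_{j+1}-D_jC_j .
$$

**Step 1: the cost of separating the subspaces.** For distinct $j,l\in\{0,1,2\}$, consider
$$
\xi(s)=e^{-\mathrm isH_l}P_l^\perp e^{\mathrm isH_j}u,\qquad 0\le s\le 2\pi/3 .
$$
The vector $e^{\mathrm isH_j}u=\sum_ae^{\mathrm is(3a+j)}w_{j,a}$ is a scalar multiple of $u$ at both endpoints, so $\xi$ vanishes there. Wirtinger's inequality on an interval of length $2\pi/3$ gives $\int\|\xi'\|^2\ge\frac94\int\|\xi\|^2$. Since $P_l$ commutes with $H_l$,
$$
\xi'(s)=\mathrm i\,e^{-\mathrm isH_l}P_l^\perp(H_j-H_l)e^{\mathrm isH_j}u .
$$
For any matrix $T$, Parseval's identity gives $\int_0^{2\pi/3}\|Te^{\mathrm isH_j}u\|^2\,ds=\frac{2\pi}3\|TW_j\|^2$. Hence
$$
\|P_l^\perp(H_j-H_l)W_j\|^2\ge\tfrac94\|P_l^\perp W_j\|^2 .
$$
The blocks $P_jE_jP_{j+1}$, $P_j^\perp E_jP_{j+1}$ and $P_jE_jP_{j+1}^\perp$ are orthogonal components of $E_j$. The first has norm $\|M_j\|$. Applying the last inequality to the second block and to the transpose of the third yields
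$$
\|E_j\|^2\ge\|M_j\|^2+\tfrac92\ell_j . \tag{4}
$$

**Step 2: arithmetic of the eigenvalues.** We have $(M_j)_{ab}=k\,(C_j)_{ab}$, where
$$
k=k(j,a,b)=(D_{j+1})_{bb}-(D_j)_{aa}\equiv1\pmod 3 .
$$
This congruence holds for all three values of $j$. Set $q_j=\sum_{a,b}(k-1)(k+2)(C_j)_{ab}^2$. The identity $k^2=2-k+(k-1)(k+2)$ gives
$$
\|M_j\|^2=2(n-\ell_j)-\operatorname{tr}(M_jC_j^\top)+q_j .
$$
By (4), it therefore suffices to prove
$$
\sum_j\operatorname{tr}(M_jC_j^\top)\le\tfrac52\sum_j\ell_j+\sum_jq_j . \tag{5}
$$

**Step 3: a telescoping trace.** By cyclicity of the trace,
$$
\sum_j\operatorname{tr}(M_jC_{j+1}C_{j+2})
=\sum_j\big[\operatorname{tr}(D_{j+1}C_{j+1}C_{j+2}C_j)-\operatorname{tr}(D_jC_jC_{j+1}C_{j+2})\big]=0 .
$$
So the left side of (5) equals $\sum_j\operatorname{tr}(M_jR_j)$, where
$$
R_j=C_j^\top-C_{j+1}C_{j+2}=(P_{j+2}^\perp W_{j+1})^\top(P_{j+2}^\perp W_j).
$$
The factorization shows that $\|R_j\|_{\rm op}\le1$ and $\|R_j\|_*\le\sqrt{\ell_{j+1}\ell_{j+2}}$. Thus
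$$
\|R_j\|^2\le\|R_j\|_*\le\tfrac12(\ell_{j+1}+\ell_{j+2}). \tag{6}
$$

**Step 4: splitting by parity.** Let $J_j$ be the diagonal matrix with entries $(-1)^{(D_j)_{aa}}$, and put
$$
M_j'=-\tfrac12C_j-\tfrac32J_jC_jJ_{j+1},\qquad M_j''=M_j-M_j' .
$$
Since $C_j$ is a contraction, $\|M_j'\|_{\rm op}\le2$. The entries of $M_j''$ fall into two cases.

- If $k$ is odd, then $k\equiv1\pmod6$ and $(M_j'')_{ab}=(k-1)(C_j)_{ab}$. Here $2(k-1)(k+2)-(k-1)^2=(k-1)(k+5)\ge0$.
- If $k$ is even, then $k\equiv4\pmod6$ and $(M_j'')_{ab}=(k+2)(C_j)_{ab}$. Here $2(k-1)(k+2)-(k+2)^2=(k+2)(k-4)\ge0$.

Hence $\|M_j''\|^2\le2q_j$. Using the first inequality in (6),
$$
\operatorname{tr}(M_jR_j)\le2\|R_j\|_*+\tfrac12\|M_j''\|^2+\tfrac12\|R_j\|^2\le\tfrac52\|R_j\|_*+q_j .
$$
Summing over $j$ and using the second inequality in (6) proves (5). ∎

### A.3 Proof of Proposition 3.4

We first construct the orthogonal matrix that repairs the end teeth. Let $F=\operatorname{span}(e_0,e_3,\dots,e_{3n})$.

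**Lemma A.1.** *There is a $Q\in\mathrm O(d)$, equal to the identity on $F^\perp$, with $Qu_3=u_0$ and $\|[\Lambda,Q]\|^2\le162L$.*

*Proof.* Split the $n+1=3\cdot2^L-2$ points $0,3,\dots,3n$ into consecutive blocks $I_0,\dots,I_{2L}$ of sizes $1,2,4,\dots,2^L,\dots,4,2,1$. The vector $s=u_0+u_3$ equals $1$ on the two end blocks and $2$ on the others. Put
$$
y_k=\frac{\mathbf 1_{I_k}}{\langle\mathbf 1_{I_k},s\rangle},
\qquad
K=\sum_{k=1}^{2L}\big(y_{k-1}y_k^\top-y_ky_{k-1}^\top\big).
$$
The matrix $K$ is skew-symmetric and vanishes on $F^\perp$. Since $\langle y_k,s\rangle=1$ for all $k$,
$$
K(u_0+u_3)=y_0-y_{2L}=e_0-e_{3n}=u_0-u_3 .
$$
Therefore the Cayley transform $Q=(I-K)^{-1}(I+K)$ is orthogonal, fixes $F^\perp$, and sends $u_3$ to $u_0$.

Of any two adjacent blocks, at least one is not an end block. Hence $\|y_{k-1}\|^2\|y_k\|^2\le1/(4|I_{k-1}||I_k|)$. Points of the two blocks are at distance at most $3(|I_{k-1}|+|I_k|)$, and the sizes of the blocks differ by a factor of $2$. It follows that
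$$
\|[\Lambda,K]\|^2=\sum_{x,y}(x-y)^2K_{xy}^2
\le\sum_{k=1}^{2L}2\cdot\frac{9\,(|I_{k-1}|+|I_k|)^2}{4|I_{k-1}||I_k|}=\frac{81}2L .
$$
Finally, $Q=2(I-K)^{-1}-I$ gives $[\Lambda,Q]=2(I-K)^{-1}[\Lambda,K](I-K)^{-1}$, and $\|(I-K)^{-1}\|_{\rm op}\le1$. ∎

*Proof of Proposition 3.4.* Keep $L$, $N$ and $d$ fixed. The means satisfy $\Sigma^{1/2}m_j=\sqrt\varepsilon\,u_j$ and $\|m_j\|^2=\varepsilon n+O(\varepsilon^2)$. For a realization by matrices $V_j\in\mathrm O(d)$, formula (3) becomes
$$
\frac{\operatorname{dis}_{ij}}{\varepsilon^2}
=\|V_i\Lambda V_i^\top-V_j\Lambda V_j^\top\|^2+\frac2\varepsilon\|V_iu_i-V_ju_j\|^2+O(\varepsilon^2), \tag{7}
$$
where the last term does not depend on the realization.

**The pairwise bound.** For $j\in\{0,1,2\}$, define a permutation of the grid as follows. In each interval $[3a+j,\,3a+j+1]$ with $0\le a<n$, send the left endpoint to the right endpoint, and move every other grid point one step to the left. Fix all remaining points.

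Its matrix $T_j$ satisfies $T_ju_j=u_{j+1}$. The matrix $\Delta_j=T_j\Lambda T_j^\top-\Lambda$ is diagonal. Its entries are $-1$ at the $n$ right endpoints, $1/N$ at the other $nN$ points of these intervals, and $0$ elsewhere. Thus $\|\Delta_j\|^2=n+n/N$. For $j=0,1$, taking $V_j=T_j$ and $V_{j+1}=I$ in (7) gives
$$
\varepsilon^{-2}\,\mathrm{IGW}(\mu_j,\mu_{j+1})^2\le n+n/N+O(\varepsilon^2).
$$

For the remaining pair, take $V_2=QT_2$ and $V_0=I$, so that $V_2u_2=u_0$. The matrix $\Gamma=Q^\top\Lambda Q-\Lambda$ is supported on $F$ and has trace zero. On $F$, the diagonal of $\Delta_2$ is $(0,-1,\dots,-1)$. Hence
$$
\langle\Delta_2,\Gamma\rangle=\Gamma_{00}=\langle Qe_0,\Lambda Qe_0\rangle\ge0 .
$$
Since $\|\Gamma\|=\|[\Lambda,Q]\|$, Lemma A.1 gives
$$
\|V_2\Lambda V_2^\top-\Lambda\|^2=\|\Delta_2-\Gamma\|^2\le n+n/N+162L .
$$
Adding the three estimates proves the bound on $\mathrm{PW}$.

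**The multimarginal bound.** By Theorem 4.1, the three isometries of an optimal coupling span a space of dimension $d$. We may therefore take them to be matrices $V_j^\varepsilon\in\mathrm O(d)$. Choose a sequence $\varepsilon\to0$ along which $\mathrm{MM}/\varepsilon^2$ tends to its lower limit and each $V_j^\varepsilon$ converges to some $V_j$.

By (2) and the pairwise bound, $\mathrm{MM}/\varepsilon^2$ stays bounded. The middle term of (7) then forces $V_0u_0=V_1u_1=V_2u_2$. Lemma 3.5 applies to this common vector, with $H_j=V_j\Lambda V_j^\top$ and $w_{j,a}=V_je_{3a+j}$. Dropping the middle term of (7) gives
$$
\liminf_{\varepsilon\to0}\frac{\mathrm{MM}}{\varepsilon^2}\ge\sum_{i<j}\|H_i-H_j\|^2\ge6n .
$$
This completes the proof. ∎

### A.4 Proof of Theorem 3.1

**The lower bound.** For small $\varepsilon$, the triples of Proposition 3.4 have $\mathrm{MM}>0$, and hence $\mathrm{PW}>0$ by (2). They satisfy
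$$
\liminf_{\varepsilon\to0}\frac{\mathrm{MM}}{\mathrm{PW}}\ge\frac{2}{1+1/N+54L/n}.
$$
For large $d$, take the largest $L$ with $n=3(2^L-1)\le\sqrt{d\log d}$, and put $N=\lfloor(d-1)/(3n)\rfloor$. Then $1/N+54L/n=O(\sqrt{\log d/d})$. The remaining values of $d$ are covered by enlarging $C$, since the ratio is always at least $1$. The three measures share a covariance, and their parameters tend to $(0,I)$ as $\varepsilon\to0$.

For the upper bound we need an approximate logarithm of an orthogonal matrix.

**Lemma A.2.** *Let $U\in\mathrm O(d+1)$ fix a unit vector $e$, and write $\mathcal UA=UAU^\top$. There is a real skew-symmetric $K$ with $Ke=0$ such that every real matrix $A$ satisfies*
$$
\|(\mathcal U-I)A-[K,A]\|\le c_d\,\|(\mathcal U-I)^2A\|,\qquad c_d=\tfrac\pi8(d+1+\pi).
$$

*Proof.* List the distinct eigenvalues of $U$ as $e^{\mathrm i\theta_k}$ for $0\le k<q$, where $0=\theta_0<\dots<\theta_q=2\pi$ and $q\le d+1$. Let $E_k$ be the corresponding spectral projections. Put $h_k=\theta_k-\theta_{k-1}$ for $1\le k\le q$, and $\eta=2\pi/\sum_kh_k^2$. By Cauchy–Schwarz, $\eta\le(d+1)/(2\pi)$. Define
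$$
\varphi_k=\sum_{s=1}^k(h_s-\eta h_s^2),\qquad K_0=\mathrm i\sum_{k=0}^{q-1}\varphi_kE_k .
$$
Then $\varphi_0=\varphi_q=0$, the matrix $K_0$ is skew-Hermitian, and $K_0e=0$.

Fix $k,l$, and choose $\omega\in[-\pi,\pi]$ congruent to $\theta_k-\theta_l$ modulo $2\pi$. Because $\varphi_q=\varphi_0$, we may sum the increments of $\varphi$ along the arc of length $|\omega|$ that joins the two eigenvalues. This gives $|\varphi_k-\varphi_l-\omega|\le\eta\omega^2$. Therefore
$$
|e^{\mathrm i\omega}-1-\mathrm i(\varphi_k-\varphi_l)|
\le\big(\tfrac12+\eta\big)\omega^2
\le\big(\tfrac12+\eta\big)\tfrac{\pi^2}4\,|e^{\mathrm i\omega}-1|^2
\le c_d\,|e^{\mathrm i\omega}-1|^2 .
$$
On the block $E_kAE_l$, the map $\mathcal U$ is multiplication by $e^{\mathrm i\omega}$, and $[K_0,\cdot\,]$ is multiplication by $\mathrm i(\varphi_k-\varphi_l)$. The blocks are mutually orthogonal, so the required inequality holds for $K_0$. Taking entrywise real parts proves it for $K=\operatorname{Re}K_0$. ∎

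**The upper bound.** Associate with $\mathcal N(m,\Sigma)$ the orbit of the matrix
$$
\begin{pmatrix}\|m\|^2&(\Sigma^{1/2}m)^\top\\ \Sigma^{1/2}m&\Sigma\end{pmatrix}
$$
under conjugation by the group $\{\operatorname{diag}(1,V):V\in\mathrm O(d)\}$. By Lemma 2.1, choosing one matrix from each orbit gives a coupling whose distortions are the squared distances between the chosen matrices. By [4, Theorem 3.1], the two-marginal optimum on $\mathbb R^d$ is attained by an orthogonal matrix. Hence IGW is the distance between the orbits.

Label the three measures cyclically so that $\mathrm{IGW}(\mu_0,\mu_1)^2\ge\mathrm{PW}/3$. Successively choose $A_0,A_1,A_2,A_3$ in the orbits of $\mu_0,\mu_1,\mu_2,\mu_0$, each as close as possible to its predecessor. Then $A_3=\mathcal UA_0$ for some $U$ in the group. Extend the sequence by $A_{t+3}=\mathcal UA_t$, and put
$$
Y_t=A_{t+1}-A_t,\qquad \delta=\sum_{t=0}^2\|Y_{t+1}-Y_t\| .
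$$
We have $Y_{t+3}=\mathcal UY_t$ and $\mathrm{PW}=\sum_{t=0}^2\|Y_t\|^2$. Each triple $A_t,A_{t+1},A_{t+2}$ gives a coupling, so
$$
\mathrm{MM}\le\|Y_t\|^2+\|Y_{t+1}\|^2+\|Y_t+Y_{t+1}\|^2=3\|Y_t\|^2+3\|Y_{t+1}\|^2-\|Y_{t+1}-Y_t\|^2 .
$$
Averaging over $t=0,1,2$ and applying Cauchy–Schwarz gives
$$
\mathrm{MM}\le2\,\mathrm{PW}-\delta^2/9 . \tag{8}
$$

It remains to bound $\delta$ from below. Since $(\mathcal U-I)A_0=Y_0+Y_1+Y_2$,
$$
\|(\mathcal U-I)A_0-3Y_0\|\le2\delta,
\qquad
\|(\mathcal U-I)^2A_0\|\le\sum_{t=0}^2\|Y_{t+3}-Y_t\|\le3\delta .
$$
Take $K$ from Lemma A.2, with $e$ the first coordinate vector. The curve $e^{sK}A_0e^{-sK}$ stays in the orbit of $A_0$ and is closest to $A_1$ at $s=0$. Hence $\langle Y_0,[K,A_0]\rangle=0$, and
$$
3\|Y_0\|\le\|3Y_0-[K,A_0]\|\le(2+3c_d)\,\delta\le\tfrac65(d+6)\,\delta .
$$
Together with $\|Y_0\|^2\ge\mathrm{PW}/3$, this gives
$$
\frac{\delta^2}{9}\ge\frac{25\,\mathrm{PW}}{108\,(d+6)^2}\ge\frac{\mathrm{PW}}{5(d+6)^2}.
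$$
Substituting into (8) finishes the proof. ∎

### A.5 Proof of Theorem 4.1

Let $(V_i)$ be the realization of $\pi$ from Lemma 2.1, and let $\mathcal K$ be the closed span of the ranges. Put
$$
B=\sum_i\rho_iG_i,\qquad b=\sum_i\rho_ig_i,\qquad \Phi=\|B\|^2+2\|b\|^2 .
$$
By (3), the multimarginal cost is a constant minus $\Phi$. Lemma 2.1 therefore shows that $(V_i)$ maximizes $\Phi$ among all realizations. Since $\ker G_i=(\operatorname{range}V_i)^\perp$, the positive compact operator $B$ is injective on $\mathcal K$.

We claim that some $V_i$ maps onto $\mathcal K$. Suppose not. Then $\dim\mathcal K\ge2$, and for each $i$ there is a unit vector $z_i\in\mathcal K$ orthogonal to the range of $V_i$. It satisfies $G_iz_i=0$ and $\langle g_i,z_i\rangle=0$.

**Step 1: moving one marginal.** Let $U$ be an orthogonal operator on $\mathcal K$. Replacing $V_i$ by $UV_i$ changes $G_i$ by $\Delta=UG_iU^*-G_i$ and $g_i$ by $\delta=Ug_i-g_i$. Maximality of $\Phi$ gives
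$$
\langle B,\Delta\rangle+2\langle b,\delta\rangle\le-\tfrac{\rho_i}2\big(\|\Delta\|^2+2\|\delta\|^2\big). \tag{9}
$$
Define
$$
S_i=G_iB+g_i\otimes b .
$$
For $U=e^{tK}$ with $K$ bounded and skew-adjoint, the derivative of the left side of (9) at $t=0$ is $2\operatorname{tr}(KS_i)$. This must vanish for every such $K$, so $S_i$ is self-adjoint. In particular, $S_iz_i=(BG_i+b\otimes g_i)z_i=0$.

Next take the reflection $U=I-2\,w\otimes w$, where $\|w\|=1$. The left side of (9) becomes
$$
4\langle w,Bw\rangle\langle w,G_iw\rangle-4\langle w,S_iw\rangle .
$$
Write $R(w)=\langle w,Bw\rangle/\|w\|^2$ for the Rayleigh quotient. We obtain
$$
\langle w,S_iw\rangle\ge R(w)\,\langle w,G_iw\rangle\qquad\text{for all }w\ne0. \tag{10}
$$
By (9), equality in (10) forces $\Delta=0$ and $\delta=0$. That is, it forces $G_iw\in\mathbb Rw$ and $g_i\perp w$.

**Step 2: using the unused directions.** If $\dim\mathcal K=\infty$, let $\lambda=\min_iR(z_i)$. Otherwise, let $\lambda$ be the second smallest eigenvalue of $B$, counted with multiplicity. In both cases $\lambda>0$, and the maximum of $R$ on any plane containing $z_i$ is at least $\lambda$. In the finite-dimensional case this is the min–max principle.

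For $w\notin\mathbb Rz_i$, continuity therefore gives $\sup_{t\in\mathbb R}R(w+tz_i)\ge\lambda$. Replacing $w$ by $w+tz_i$ changes neither $\langle w,S_iw\rangle$ nor $\langle w,G_iw\rangle$, and both forms vanish on $\mathbb Rz_i$. So (10) implies
$$
S_i-\lambda G_i\succeq0\ \text{ for every }i,
\qquad
\sum_i\rho_i(S_i-\lambda G_i)=B^2-\lambda B+b\otimes b\succeq0 . \tag{11}
$$
If $\dim\mathcal K=\infty$, then $B$ has two orthonormal eigenvectors with eigenvalues in $(0,\lambda)$. A nonzero vector in their span that is orthogonal to $b$ violates (11). Hence $\dim\mathcal K<\infty$.

**Step 3: a common eigenvector.** Let $\beta\in(0,\lambda]$ be the smallest eigenvalue of $B$. Choose a unit vector $e\perp b$ in the span of two orthonormal eigenvectors for $\beta$ and $\lambda$. Then $\langle e,(B^2-\lambda B)e\rangle\le0$, with equality only if $Be=\lambda e$.

By (11), equality holds, and $\langle e,(S_i-\lambda G_i)e\rangle=0$ for every $i$. Since $R(e)=\lambda$, this is equality in (10). Consequently there are numbers $\alpha_i\ge0$ such that
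$$
G_ie=\alpha_ie,\qquad g_i\perp e,\qquad \sum_i\rho_i\alpha_i=\lambda .
$$

**Step 4: moving several marginals.** If $\alpha_i>0$, then $z_i\perp e$, because the two are eigenvectors of $G_i$ with different eigenvalues. For each such $i$, compose $V_i$ with the orthogonal map that exchanges $e$ and $z_i$ and fixes their orthogonal complement. Every $g_i$ is unchanged, and $B$ becomes $B-\lambda\,e\otimes e+\lambda Z$, where
$$
Z=\frac1\lambda\sum_i\rho_i\alpha_i\,z_i\otimes z_i\succeq0,\qquad \operatorname{tr}Z=1,\qquad Ze=0 .
$$
Let $f$ be a unit eigenvector of $B$ for $\beta$, and put $t=\langle f,Zf\rangle\in[0,1]$. We have $\|Z\|^2\ge t^2$. Also $B\succeq\lambda I-(\lambda-\beta)f\otimes f$, so $\langle B,Z\rangle\ge\lambda-(\lambda-\beta)t$. The change in $\Phi$ is therefore
$$
-\lambda^2+2\lambda\langle B,Z\rangle+\lambda^2\|Z\|^2\;\ge\;\lambda^2(1-t)^2+2\lambda\beta t\;>\;0 .
$$
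This contradicts maximality and proves the claim.

**Step 5: the coupling.** Let $V_i$ be onto. Every element of $\mathcal K$ is then an $L^2$ limit of variables $\langle h,X_i-m_i\rangle$. It is therefore a centered Gaussian variable and almost surely a function of $X_i$.

The space $\mathcal K$ is the closure of the set of variables $\sum_j\langle h_j,X_j-m_j\rangle$. So $\pi$ is Gaussian, each $X_j$ is almost surely a function of $X_i$, and the covariance of $\pi$ has rank $\dim\mathcal K=\operatorname{rank}\Sigma_i=r$. If $r<\infty$, no limits are needed, and the functions are affine. ∎

### A.6 Proof of Corollary 4.2

The first step is the barycenter–multimarginal correspondence of [2], which we include for completeness. For a coupling $(X_i)$, put $\bar X=(\sqrt{\rho_1}X_1,\dots,\sqrt{\rho_p}X_p)$, viewed in $\ell^2$ through a fixed linear isometry. Then $\langle\bar X,\bar X'\rangle=\sum_i\rho_i\langle X_i,X_i'\rangle$. If the coupling is optimal, (1) shows that the law of $\bar X$ has barycenter cost at most $\mathrm{MM}_\rho$.

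Conversely, let $\nu\in\mathcal P_2(\ell^2)$. Glue optimal couplings of the pairs $(\mu_i,\nu)$ to obtain $(X_1,\dots,X_p,Y)$, and let $\pi$ be the law of $(X_i)$. By (1),
$$
\sum_i\rho_i\,\mathrm{IGW}(\mu_i,\nu)^2
=\sum_{i<j}\rho_i\rho_j\operatorname{dis}_{ij}(\pi)+\mathbb E\big[(\langle Y,Y'\rangle-\langle\bar X,\bar X'\rangle)^2\big]
\ge\mathrm{MM}_\rho .
$$
So barycenters exist and have cost $\mathrm{MM}_\rho$.

If $\nu$ is a barycenter, then $\pi$ is optimal and $\langle Y,Y'\rangle=\langle\bar X,\bar X'\rangle$ almost surely. It follows that $\|\mathbb E[\zeta Y]\|=\|\mathbb E[\zeta\bar X]\|$ for every square-integrable scalar variable $\zeta$. Hence there is a partial isometry $J$ with $J\,\mathbb E[\zeta\bar X]=\mathbb E[\zeta Y]$ and $J^*\mathbb E[\zeta Y]=\mathbb E[\zeta\bar X]$ for all $\zeta$. Thus $Y=J\bar X$ and $\bar X=J^*Y$ almost surely.

By Theorem 4.1, $\bar X$ is Gaussian with covariance of rank $r$, so the same holds for $Y$. When $r<\infty$, the support of $Y$ is an affine space of dimension $r$, whose linear span has dimension at most $r+1$.

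Finally, for the inputs $\mathcal N(0,I_d)$ and $\mathcal N(m,I_d)$, Theorem 4.1 gives $X_2=m+QX_1$ with $Q\in\mathrm O(d)$. The support of $\bar X$ is
$$
\big\{\big(\sqrt{\rho_1}\,x,\ \sqrt{\rho_2}\,(m+Qx)\big):x\in\mathbb R^d\big\}.
$$
This $d$-dimensional affine space misses the origin when $m\ne0$, so its linear span has dimension $d+1$. The same holds for the support of $Y$, because $Y$ and $\bar X$ are linear images of each other. ∎
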